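# SHARP LOWER BOUNDS FOR ESTIMATING CORRELATION FROM HIGHS AND LOWS WHEN VOLATILITY VARIES WITHIN THE DAY

Claude

*Autonomous unpublished manuscript*

Rogers and Zhou showed that daily highs and lows improve the estimation of the correlation of two driftless log-Brownian prices. We let the volatility of one asset vary during the day, smoothly and by an arbitrarily small amount, while the daily variances remain known. We prove that a square-integrable estimator which is unbiased whatever the volatility profiles of the $N$ observed days has variance at least $(1-\rho^2)^2/\{N(1+\rho^2)\}$ in the constant-volatility model, for every $N$ and every $\rho\in(-1,1)$. This is the Cramér–Rao bound for opening and closing prices *alone*, and at each $\rho$ it is attained only by ignoring the highs and lows. Allowing bias does not help in large samples: if the correlation is constant and the daily profiles are drawn independently from an unknown law, the minimax mean squared error is asymptotic to $1/N$, with or without highs and lows. Under exactly constant volatility, the corresponding constants at $\rho=0$ are below $0.6$.

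**1. Introduction.** The daily high and low of a share price cost nothing to obtain, and they say a good deal about its volatility. Following Parkinson (1980), Garman and Klass (1980) found an estimator of the variance which is 7.4 times as efficient as the squared return, and Meilijson (2011) computed that the Cramér–Rao limit is about 8.47. These figures are derived for constant volatility, but they do not depend on that assumption. A deterministic intraday pattern of volatility is a change of clock, and a change of clock does not alter the high, the low or the close.

For two assets, less is known. Where cross rates are quoted, the problem reduces to the univariate one; see Brandt and Diebold (2006). Where they are not, Rogers and Zhou (2008) found a quadratic statistic which is unbiased at $\rho=-1,0,1$ and has half the variance of the open–close estimator at $\rho=0$. They corrected its bias at other values using a formula of Rogers and Shepp (2006). Further estimators have been proposed by Popov (2016) and Simsek (2025). This literature constructs estimators, and we know of no published sharp lower bound over all functions of the data.

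The argument by change of clock works for two assets only if they share the *same* clock, and there is no reason why they should. Hansen and Luo (2023), for example, report intraday variation in both correlations and relative volatilities, and discuss the attenuation of correlation estimates when volatilities are not proportional. One expects a particular estimator to pick up some bias in this situation. One might also expect that a better choice, among all functions of six variables a day, would remove the bias and keep part of the gain. Our question is therefore "How much of the gain can be kept if the two clocks may differ very slightly?"

For driftless prices with known daily variances, the answer is that none of it can, whether we ask for unbiasedness or for small worst-case error in large samples. Section 2 states this precisely, and Sections 3 and 4 prove it. The mean of an estimator is a sum of integrals of certain kernels along the curve which matches one clock to the other. Unbiasedness for all nearby curves determines these kernels on an open set. For functions of highs, lows and closes the kernels turn out to be analytic, so they are determined everywhere. The estimator must then remain unbiased even when the correlation of the closes has nothing to do with the correlation of the rest of the paths, and this forces the bound. Section 5 makes the comparison with constant volatility.

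The device of bounding unbiased estimators through the linear span of the likelihood ratios is due to Barankin (1949) and Stein (1950). Our work lies in finding what that span contains.

**2. Bounding the error.** On a single day, the log prices, measured from their opening values, are
$$X_1(t)=W_1(t),\qquad X_2(t)=\int_0^t\sigma(s)\,dW_2(s),\qquad 0\le t\le1,$$
where $W_1,W_2$ are standard Brownian motions with $d\langle W_1,W_2\rangle=\rho\,dt$. Unless we say otherwise, $\rho\in(-1,1)$ is constant. Fix any $\varepsilon\in(0,1]$ and any integer $m\ge0$. The *profile* $\sigma$ belongs to
$$\mathcal S\equiv\Big\{\sigma\in C^\infty[0,1]:\ \int_0^1\sigma^2=1,\quad \max_{0\le n\le m}\|(\sigma-1)^{(n)}\|_\infty<\varepsilon\Big\}.$$
We observe only the two *bars*
$$Y_j\equiv(H_j,L_j,S_j)=\big(\max X_j,\ \min X_j,\ X_j(1)\big),\qquad j=1,2.$$
Each bar has the law $\mu$ of the bar of a standard Brownian motion. The quantity to be estimated is the correlation of the daily returns,
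$$c\equiv E[S_1S_2]=\int_0^1\rho\,\sigma(t)\,dt.$$
The *flat* model $\sigma\equiv1$, in which $c=\rho$, is that of Theorem 1 of Rogers and Zhou (2008). We write $P_\rho$, $E_\rho$ and $\operatorname{Var}_\rho$ for this model.

Given $N$ independent days, with closes $S_{1i},S_{2i}$ on day $i$, put
$$V(\rho)\equiv\frac{(1-\rho^2)^2}{1+\rho^2},\qquad T_\rho\equiv\frac1N\sum_{i=1}^N\Big[S_{1i}S_{2i}-\frac{\rho}{1+\rho^2}\big(S_{1i}^2+S_{2i}^2-2\big)\Big].$$

THEOREM 1. *Let $T$ be a measurable function of the bars of $N$ independent days, with $E_0T^2<\infty$. Suppose that for every $\rho\in(-1,1)$, common to all days, and all profiles $\sigma_1,\dots,\sigma_N\in\mathcal S$,*
$$ET=\frac1N\sum_{i=1}^NE[S_{1i}S_{2i}].\tag{1}$$
*Then, in the flat model, for every $\rho\in(-1,1)$,*
$$\operatorname{Var}_\rho T=\frac{V(\rho)}N+E_\rho(T-T_\rho)^2.\tag{2}$$
*Since $T_\rho$ satisfies (1), the least variance at $\rho$ is $V(\rho)/N$, and it is attained only by this function of the closes.*

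REMARK. At $\rho=0$, where Rogers and Zhou minimize the variance, the unique best estimator is the open–close estimator $T_0$. Allowing unknown variances or drifts only adds constraints to (1), so the lower bound persists.

Our second result places no condition on the estimator. For a family $\mathcal M$ of laws of one day's bars, and $N$ independent identically distributed days, let
$$R_N(\mathcal M)\equiv\inf_T\sup_{\mathcal M}E(T-c)^2,\qquad c=E[S_1S_2].$$
The random draws below are unobserved, and independent of each other and of the Brownian motions.

THEOREM 2. *Let $0<\delta\le1$.*

(a) *Let $\mathcal M$ be the family in which $\rho\in(-\delta,\delta)$ is an unknown constant and each day's profile is drawn from an unknown finitely supported law on $\mathcal S$. Then $NR_N(\mathcal M)\to1$.*

(b) *There is a profile $\sigma_*\in\mathcal S$ with the following property. Let $\mathcal M$ be the family in which the profile is known to be $\sigma_*$ and the correlation is an unknown smooth function $\rho(t)$, the same every day, with $\|\rho\|_\infty<\delta$. Then $NR_N(\mathcal M)\to1$.*

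(c) *Fix $\rho\in(-1,1)$. Let $\mathcal M$ be the family in which each day's correlation and profile are drawn from an unknown finitely supported law on $(-1,1)\times\mathcal S$, which gives probability at least $1-\delta$ to the flat model with correlation $\rho$. Then*
$$V(\rho)\le\liminf NR_N(\mathcal M)\le\limsup NR_N(\mathcal M)\le V(\rho)+12\delta.$$

*In each case, the upper bound is achieved without using highs or lows.*

**3. Expanding the likelihood.** Throughout, $K$ denotes a finite positive constant whose value may change from line to line.

Let $\mathfrak h=L^2[0,1]$ and write $B(f)=\int f\,dB$. For any operator $C$ on $\mathfrak h$ with $\|C\|\le1$, there are jointly Gaussian standard Brownian motions $B_1,B_2$ with
$$E[B_1(f)B_2(g)]=\langle f,Cg\rangle.$$
Let $P_C$ be the law of their bars. Thus $P_{\rho I}=P_\rho$ and $P_0=\mu\otimes\mu$.

Our model is of this form. With the clock $\gamma(t)=\int_0^t\sigma^2$, we have $X_1=B_1$ and $X_2=B_2\circ\gamma$, and
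$$C=\rho U_\sigma,\qquad U_\sigma g\equiv\sigma\cdot(g\circ\gamma).$$
The operator $U_\sigma$ is unitary. The formula for $C$ holds also when $\rho$ is a function of time.

Let $J$ be the isometry $F\mapsto F(Y)$ from $L^2(\mu)$ into the square-integrable functionals of one Brownian motion. Let $J_kF\in\mathfrak h^{\otimes k}$ be the symmetric kernel of the $k$th Wiener chaos of $JF$, normalized so that $\sum_k\|J_kF\|^2=\|F\|^2$. Then
$$E_C[F(Y_1)F'(Y_2)]=\sum_{k\ge0}\langle J_kF,C^{\otimes k}J_kF'\rangle.\tag{3}$$
This holds for arbitrary square-integrable functionals, as one checks on the exponentials $\exp(B(f)-\|f\|^2/2)$. We refer to Janson (1997) for Wiener chaos, and to Simon (2005) for the Schatten norms $\|\cdot\|_{(p)}$.

LEMMA 1. *For each $r\in(0,1)$ there is a constant $K_r$ such that $\|J_k\|_{(4)}^2\le K_rr^{-k}$ for all $k$. Hence, for bounded $C$, the operator $J_k^*C^{\otimes k}J_k$ has an integral kernel $\ell_k(C)\in L^2(P_0)$ with*
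$$\|\ell_k(C)\|\le K_r(\|C\|/r)^k.\tag{4}$$
*If $\|C\|<1$, then*
$$\Lambda_C\equiv\frac{dP_C}{dP_0}=\sum_{k\ge0}\ell_k(C)\qquad\text{in }L^2(P_0).\tag{5}$$

PROOF. Given the first assertion, (4) is Hölder's inequality for Schatten norms, and (5) follows from (3).

Let $Q$ be the Ornstein–Uhlenbeck operator
$$(QF)(B)=E\big[F\big(rB+\sqrt{1-r^2}\,B'\big)\,\big|\,B\big],$$
where $B'$ is an independent copy of $B$. It multiplies the $k$th chaos by $r^k$, so $0\le r^kJ_k^*J_k\le J^*QJ$. It is therefore enough to show that $\|J^*QJ\|_{(2)}<\infty$.

Take a countable partition of path space, up to a null set, into events $A$. Let $\mathcal P_A$ be the orthogonal projection onto the square-integrable functionals of the form $1_AF(Y)$. Then $JJ^*\le\sum_A\mathcal P_A$, and so
$$\|J^*QJ\|_{(2)}=\|Q^{1/2}JJ^*Q^{1/2}\|_{(2)}\le\sum_A\|Q^{1/2}\mathcal P_AQ^{1/2}\|_{(2)}=\sum_A\|\mathcal P_AQ\mathcal P_A\|_{(2)}.$$
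The hypercontractive inequality of Nelson (1973) states that $\|Q^{1/2}F\|_{L^2}\le\|F\|_{L^{1+r}}$. With Hölder's inequality, it gives $\|\mathcal P_AQ\mathcal P_A\|\le P(A)^\chi$, where $\chi=(1-r)/(1+r)$. Hence
$$\|J^*QJ\|_{(2)}\le\sum_A\big\{P(A)^\chi\operatorname{tr}(\mathcal P_AQ\mathcal P_A)\big\}^{1/2}.\tag{6}$$

To bound the trace, suppose that the bars of the paths in $A$ lie in a set $D\subset\mathbb R^3$ of volume $|D|$. Suppose also that, for every continuous $f$ with $f(0)=0$, the path $X=f+\sqrt{1-r^2}\,B'$ satisfies
$$P(X\in A,\ Y(X)\in D')\le M|D'|\qquad\text{for all Borel }D'.\tag{7}$$
Cut $D$ into finitely many pieces $D_l$, and let $e_l$ be the normalized indicators of those events $A\cap\{Y\in D_l\}$ which are not null. Conditioning on $B$ gives $\langle e_l,Qe_l\rangle\le M|D_l|$. On refining the pieces so as to generate the Borel sets, we obtain
$$\operatorname{tr}(\mathcal P_AQ\mathcal P_A)\le M|D|.$$

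We now choose the partition. Fix $\alpha\in(2/5,1/2)$ with $1/(2\alpha)-1<\chi/3$, and let $\kappa$ be the $\alpha$-Hölder seminorm of the path. Write
$$u=H-\max(S,0),\qquad v=\min(S,0)-L,\qquad w=H-L=|S|+u+v.$$
Note that $w\le\kappa$. For $n\ge1$ and $i,j\ge0$, let $A$ be the event
$$n-1<\max(\kappa,1/w)\le n,\qquad 2^{-i-1}<u/n\le2^{-i},\qquad 2^{-j-1}<v/n\le2^{-j}.$$
We may take $|D|\le2n^32^{-i-j}$.

Fernique's theorem and the bound $P(w<x)\le Ke^{-\pi^2/(8x^2)}$ give $P(A)\le Ke^{-n^2/K}$. Also $u=\min(H,H-S)$, and both $H$ and $H-S$ have the law of $|S|$, so $P(u\le x)\le2x$. The same holds for $v$. The geometric mean of these three bounds gives
$$P(A)\le Ke^{-n^2/K}2^{-(i+j)/3}.\tag{8}$$

It remains to find $M$. Put $d_1=2^{-(i+1)/\alpha}$, $d_2=2^{-(j+1)/\alpha}$ and $q=2n^5$. For a path in $A$, the Hölder bound shows that any time of the high lies in $[d_1,1-d_1]$, and any time of the low lies in $[d_2,1-d_2]$. These times are at least $n^{-2/\alpha}\ge2/q$ apart, so some interval $[a,a+1/q]$ with $qa$ an integer lies between them. If the high comes first, the bar equals
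$$\Big(\max_{[d_1,a]}X,\ \min_{[a+1/q,\,1-d_2]}X,\ X(1)\Big).\tag{9}$$

Fix such an $a$, and let $\xi_1,\xi_2,\xi_3$ be the increments of $\sqrt{1-r^2}\,B'$ over $[0,d_1]$, $[a,a+1/q]$ and $[1-d_2,1]$. The vector (9) is the sum of $(\xi_1,\xi_1+\xi_2,\xi_1+\xi_2+\xi_3)$ and an independent vector. Its density is therefore at most $K(q/(d_1d_2))^{1/2}$. The case in which the low comes first is symmetric.

There are at most $2q$ cases in all, so (7) holds with $M=Kq^{3/2}(d_1d_2)^{-1/2}$. Thus
$$M|D|\le Kn^{11}2^{(i+j)(1/(2\alpha)-1)}.$$
By (8) and the choice of $\alpha$, the sum (6) converges. □

Let $\Pi$ be the projection of $\mathfrak h$ onto the constant functions. Since $J_1^*1=S$, we have
$$\ell_0(C)=1,\qquad \ell_1(\Pi)=S_1S_2.\tag{10}$$

We need one more fact, which concerns a single Brownian motion. Let $p_t$ be the density of its bar over $[0,t]$.

LEMMA 2. *For each $t_0>0$, the map $t\mapsto p_t/p_{t_0}$ extends to a holomorphic map from a complex neighborhood of $t_0$ into $L^4(p_{t_0})$.*

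PROOF. By scaling, we may take $t_0=1$. We take Laplace transforms in $t$ with parameter $\lambda=\theta^2/2$, and use the coordinates $(u,v,S)$. The Green function from $0$ to $S$ of Brownian motion killed on leaving $(L,H)$ is
$$\frac{2\sinh\theta u\,\sinh\theta v}{\theta\sinh\theta w}.$$
Applying $\partial_u\partial_v$, with $S$ fixed, we find that $p_t$ has transform
$$\frac{2\theta\,[\sinh\theta u\,\sinh\theta v+\sinh\theta(w-u)\,\sinh\theta(w-v)]}{\sinh^3\theta w}.$$
So, with $x=u/w$ and $y=v/w$,
$$p_t=2w^{-3}\big[xy\,g_{x,y}(t/w^2)+(1-x)(1-y)\,g_{1-x,1-y}(t/w^2)\big],\tag{11}$$
where $g=g_{x,y}$ has transform
$$\hat g=\frac\theta{\sinh\theta}\cdot\frac{\sinh x\theta}{x\sinh\theta}\cdot\frac{\sinh y\theta}{y\sinh\theta}.$$
Thus $g$ is the density of the sum of three independent hitting times of $1$ by three-dimensional Bessel processes, started at $0$, $x$ and $y$. The Green function and these transforms can be found in Borodin and Salminen (2002).

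We claim that $g$ is holomorphic in the right half-plane, and that for every $\eta>0$ there is a disc about $z=1$ on which
$$|g(zt)|\le Ke^{\eta(t+1/t)}g(t)\qquad(t>0,\ 0<x,y\le1).\tag{12}$$
Granted this, (11) gives $|p_z/p_1|\le K\exp\{\eta(w^2+w^{-2})\}$. The right side is in $L^4(\mu)$ for small $\eta$, and the lemma follows from Cauchy's formula.

*Small $t$.* Let $\xi=3+x\omega+y\omega'\in[1,5]$, where $\omega,\omega'$ are independent and uniform on $[-1,1]$. Expanding $\sinh^{-3}\theta$ gives
$$\hat g=8\theta^3\sum_{k\ge0}\binom{k+2}2Ee^{-\theta(\xi+2k)}.$$
If $\phi_t$ is the $N(0,t)$ density, it follows that
$$g(t)=8\sum_{k\ge0}\binom{k+2}2E\phi_t^{(4)}(\xi+2k),\qquad \phi_t^{(4)}(a)=\frac{a^4-6a^2t+3t^2}{t^4}\,\phi_t(a).$$
This series is holomorphic for $\operatorname{Re}t>0$. For $0<t\le1/12$ every term is positive, and the first gives $g(t)\ge K^{-1}t^{-9/2}Ee^{-\xi^2/(2t)}$. If also $|1/z-1|\le\eta'\le1/2$, then
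$$|g(zt)|\le Kt^{-9/2}E\sum_k(k+1)^6e^{-(1-\eta')(\xi+2k)^2/(2t)}\le Kt^{-9/2}Ee^{-(1-\eta')\xi^2/(2t)}.$$
This is at most $Ke^{13\eta'/t}g(t)$, which proves (12) for $t\le1/12$.

*Large $t$.* The hitting time from $0$ has a positive continuous density, asymptotic to $\pi^2e^{-\pi^2t/2}$. The other two hitting times are stochastically smaller than this one, so their sum is at most $1/24$ with probability bounded below uniformly in $x,y$. Hence $g(t)\ge K^{-1}e^{-\pi^2t/2}$ for $t\ge1/12$.

On the other hand, $\hat g$ is meromorphic in $\lambda$, with poles only in $(-\infty,-\pi^2/2]$. Consider the sector $|\arg(\lambda+\pi^2/2-\eta/2)|\le3\pi/4$. There $\hat g$ is bounded, and is $O(|\theta|^3e^{-\operatorname{Re}\theta})$ at infinity, uniformly in $x,y$. Inverting the transform along the boundary of the sector gives
$$|g(zt)|\le K\exp\{-(\pi^2/2-\eta/2)\,t\operatorname{Re}z\}$$
for $t\ge1/12$ and $z$ near $1$. On a small enough disc, this proves (12). □

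**4. Varying the profile.** For a finitely supported signed measure $\nu$ on $\mathcal S$, write $\ell_n(\nu)=\int\ell_n(U_\sigma)\,\nu(d\sigma)$. We say that $\nu$ has *order $k$* if $\ell_n(\nu)=0$ for all $0\le n<k$. The measures of order $k$ form a linear space.

The next result is the main step. It says that linear combinations of small changes of clock can imitate any Gaussian dependence between the two paths.

PROPOSITION 1. *For every $k\ge0$ and every bounded operator $C$, the function $\ell_k(C)$ is a limit in $L^2(P_0)$ of functions $\ell_k(\nu)$ with $\nu$ of order $k$.*

PROOF. The case $k=0$ is trivial. Let $k\ge1$, and let $G\in L^2(P_0)$ be orthogonal to all these $\ell_k(\nu)$. Regard $G$ as a Hilbert–Schmidt operator on $L^2(\mu)$, and put $\Theta=J_kGJ_k^*$. By Lemma 1, $\Theta$ is of trace class, and
$$\langle G,\ell_k(C)\rangle=\operatorname{tr}(C^{\otimes k}\Theta^*).\tag{13}$$
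It suffices to prove that $\Theta=0$. Its kernel $\Theta(s,t)$, for $s,t\in[0,1]^k$, is symmetric in $s$ and in $t$ separately. So we need consider it only on $\Delta\times\Delta$, where $\Delta=\{0<s_1<\dots<s_k<1\}$.

*Step 1: the kernel is real-analytic on $\Delta\times\Delta$.* Let $I_1<\dots<I_k$ and $I_1'<\dots<I_k'$ be two families of disjoint compact intervals in $(0,1)$. For independent Brownian motions,
$$k!\int_{\prod I_i\times\prod I_i'}\Theta(s,t)\,ds\,dt=E\Big[G(Y_1,Y_2)\prod_{i=1}^kB_1(1_{I_i})B_2(1_{I_i'})\Big].\tag{14}$$
The endpoints cut each path into $2k+1$ pieces. The bars of the pieces are independent, with densities $p_l$, where $l$ is the length of the piece. The variable on the right of (14) lies in $L^{4/3}$, and is a function of these bars which does not involve the lengths.

Moving the endpoints therefore amounts to multiplying this variable by a product of independent factors $p_{l'}/p_l$. By Lemma 2, that product is an analytic $L^4$-valued function of the endpoints. So (14) is analytic in the endpoints. Differentiating once in each right endpoint shows that $\Theta$ has an analytic version.

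*Step 2: a measure of order $k$.* Fix $I_1<\dots<I_k$ as above. Let $\beta_i$ be smooth, with support in the interior of $I_i$. For $A\subset\{1,\dots,k\}$, let $\sigma_A$ be the profile whose clock is $t+\sum_{i\in A}\beta_i(t)$. All the $\sigma_A$ lie in $\mathcal S$ if the $C^{m+1}$ norms of the $\beta_i$ are below a fixed threshold; we call such $\beta_i$ *small*.

Put $D_i=U_{\sigma_{\{i\}}}-I$. Then $D_i=1_{I_i}D_i1_{I_i}$ and $U_{\sigma_A}=I+\sum_{i\in A}D_i$. Take
$$\nu=\sum_A(-1)^{k-|A|}\delta_{\sigma_A}.$$
By inclusion–exclusion, $\int U_\sigma^{\otimes n}\,\nu(d\sigma)$ is the sum of those products $D_{i_1}\otimes\dots\otimes D_{i_n}$ in which every index $1,\dots,k$ occurs. So $\nu$ has order $k$. By (13) and the symmetry of $\Theta$,
$$\operatorname{tr}\big((D_1\otimes\dots\otimes D_k)\Theta^*\big)=0.$$

This trace is unchanged if we compress the operator to the box $\prod I_i$, where its kernel is continuous. A trace class operator with a continuous kernel has trace equal to the integral of the kernel over the diagonal; see Brislawn (1988). Therefore
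$$(\mathcal L_{\beta_1}\otimes\dots\otimes\mathcal L_{\beta_k})\Theta=0,\tag{15}$$
where the $i$th factor acts on the pair $(s_i,t_i)$ by
$$\mathcal L_\beta\psi\equiv\int_{I_i}\Big[\psi\big(s,s+\beta(s)\big)\sqrt{1+\beta'(s)}-\psi(s,s)\Big]ds.$$

*Step 3: the kernel vanishes.* Suppose that $\psi(s,t)$ is smooth on $I_i\times I_i$ and that $\mathcal L_\beta\psi=0$ for all small $\beta$. Every small $\beta$ is then a critical point of $\beta\mapsto\mathcal L_\beta\psi$. So $\gamma(s)=s+\beta(s)$ satisfies the Euler–Lagrange equation
$$\psi\,\gamma''+2\psi_t\,(\gamma')^2-2\psi_s\,\gamma'=0,$$
with $\psi$ and its derivatives evaluated at $(s,\gamma(s))$.

Take $s_0$ near the midpoint of $I_i$. Let $\beta(s)$ be $x+x'(s-s_0)^2$ times a fixed cutoff function which equals $1$ near the midpoint, with $x$ and $x'$ small. At $s_0$ we have $\gamma=s_0+x$, $\gamma'=1$ and $\gamma''=2x'$. Comparing two values of $x'$ gives $\psi(s_0,s_0+x)=0$. Thus $\psi$ vanishes on a nonempty open set $O_i$ which does not depend on $\psi$.

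Applying this to (15), one pair of variables at a time, shows that $\Theta=0$ on $O_1\times\dots\times O_k$. As $\Delta\times\Delta$ is connected, Step 1 gives $\Theta=0$. □

COROLLARY 1. *Let $G\in L^2(P_0^N)$ have mean zero for every common correlation $\rho\in(-1,1)$ and all profiles $\sigma_1,\dots,\sigma_N\in\mathcal S$. Then $G$ has mean zero under $P_C^N$ whenever $\|C\|<1$.*

PROOF. By Lemma 1, the mean of $G$ is a power series in $\rho$. Its coefficients vanish, so for every $k$,
$$\sum_{n_1+\dots+n_N=k}\big\langle G,\ \ell_{n_1}(U_{\sigma_1})\otimes\dots\otimes\ell_{n_N}(U_{\sigma_N})\big\rangle=0.$$
Fix $k_1,\dots,k_N$ with sum $k$, and integrate each $\sigma_i$ against a measure $\nu_i$ of order $k_i$. A term survives only if $n_i\ge k_i$ for all $i$, which forces $n_i=k_i$. So $G$ is orthogonal to $\bigotimes_i\ell_{k_i}(\nu_i)$, and by Proposition 1 to $\bigotimes_i\ell_{k_i}(C)$. Now sum over $k_1,\dots,k_N$, using (4) and (5). □

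PROOF OF THEOREM 1. Take $C=\rho I+h\Pi$, with $|\rho+h|<1$. For this $C$, the closes have correlation $\rho+h$ and are independent of the pair of bridges $B_j(t)-tS_j$. The joint law of the bridges does not depend on $h$. So, if $n_\rho$ is the standard bivariate normal density with correlation $\rho$,
$$\frac{dP_{\rho I+h\Pi}}{dP_\rho}=\frac{n_{\rho+h}}{n_\rho}(S_1,S_2).\tag{16}$$
Corollary 1, applied to $G=T-T_0$, now gives
$$E_\rho\Big[T\prod_{i=1}^N\frac{n_{\rho+h}}{n_\rho}(S_{1i},S_{2i})\Big]=\rho+h.$$

If $\operatorname{Var}_\rho T=\infty$, both sides of (2) are infinite. Otherwise we may differentiate at $h=0$, because the product is differentiable in $L^2(P_\rho^N)$. We have
$$\partial_\rho\log n_\rho(x,y)=\frac{\rho}{1-\rho^2}+\frac{(1+\rho^2)xy-\rho(x^2+y^2)}{(1-\rho^2)^2},$$
so the derivative of the product is $N(T_\rho-\rho)/V(\rho)$. Hence $\operatorname{Cov}_\rho(T,T_\rho)=V(\rho)/N$. This applies in particular to $T=T_\rho$. So $T-T_\rho$ has mean zero and is uncorrelated with $T_\rho$, and (2) follows. □

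REMARK. (i) At $\rho=0$, it is enough to assume (1) when all days have the *same* profile. The coefficient of $\rho$ in (1) then says that
$$\langle\bar T-S_1S_2,\ \ell_1(U_\sigma)\rangle=0\qquad(\sigma\in\mathcal S),$$
where $\bar T\in L^2(P_0)$ is the sum over $i$ of the functions $E_0[T\mid\text{day }i]$. Proposition 1 and (10) give $\langle\bar T,S_1S_2\rangle=1$, that is, $\operatorname{Cov}_0(T,T_0)=1/N$.

(ii) No $T\in L^2(P_0^N)$ is unbiased for the instantaneous correlation $\rho$ under all profiles. Such a $T$ would have $\langle\bar T,\ell_1(U_\sigma)\rangle=1$ for all $\sigma$, so $\bar T$ would be orthogonal to $\ell_1(\nu)$ for all $\nu$ of order $1$. Proposition 1 would then give $\langle\bar T,\ell_1(I)\rangle=0$, a contradiction. This is one reason for estimating $c$.

For Theorem 2, we use the following form of the Hájek–Le Cam argument.

LEMMA 3. *Let $P$ be a law of one day's bars with marginals $\mu$, and let $g\in L^2(P)$ be nonzero. Suppose that for each finite set $F\subset\mathbb R$ there is a $g_0\in L^2(P)$ such that, for $h\in F$ and large $N$, the family $\mathcal M$ contains a law whose density with respect to $P$ is*
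$$1+N^{-1/2}(g_0+hg)+o(N^{-1/2})\qquad\text{in }L^2(P).$$
*Then $\liminf NR_N(\mathcal M)\ge E_P[S_1S_2g]^2/E_P[g^2]$.*

PROOF. Put $g_h=g_0+hg$ and $a=E_P[S_1S_2g]$. Under the law indexed by $h$, we have $c=c_N+N^{-1/2}z_{N,h}$, where $c_N$ does not depend on $h$ and $z_{N,h}\to ah$. Let $L_{N,h}$ be the likelihood ratio of the sample against $P^N$. For any prior $(\pi_h)$ on $F$,
$$NR_N(\mathcal M)\ge E_P\min_x\sum_h\pi_hL_{N,h}(x-z_{N,h})^2.$$

The assumed expansion implies differentiability in quadratic mean. Hence, by Lemma 25.14 of van der Vaart (1998),
$$\log L_{N,h}=N^{-1/2}\sum_ig_h(\text{day }i)-\tfrac12\|g_h\|^2+o_P(1).$$
So the $L_{N,h}$ converge jointly in law to the likelihood ratios of a Gaussian shift experiment. By sufficiency, that experiment amounts to one observation from $N(h,\|g\|^{-2})$.

The minimum above is a nonnegative continuous function of the $L_{N,h}$ and $z_{N,h}$. By Fatou's lemma, $\liminf NR_N$ is at least the Bayes risk for estimating $ah$ in the limiting experiment. The supremum of that risk over finitely supported priors is the minimax risk $a^2/\|g\|^2$. □

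PROOF OF THEOREM 2. *Lower bound in (a).* By Proposition 1 and (10), some finite sum $g=\sum_jx_j\ell_1(U_{\sigma_j})$ is as close as we please to $S_1S_2$ in $L^2(P_0)$. Given $F$, choose $A$ so large that $y_j\equiv A+hx_j>0$ for all $j$ and all $h\in F$. Take $\rho=N^{-1/2}\sum_jy_j$, and draw $\sigma_j$ with probability proportional to $y_j$. By Lemma 1, the density of one day's bars with respect to $P_0$ is
$$1+N^{-1/2}\sum_j(A+hx_j)\ell_1(U_{\sigma_j})+O(1/N).$$
Lemma 3 applies with $P=P_0$. Its bound tends to $1$ as $g\to S_1S_2$.

*Lower bound in (b).* Let $\sigma_*\in\mathcal S$ have clock $\gamma_*(s)=s+\beta(s)$, where $\beta$ is smooth, small, positive on $(1/3,2/3)$ and zero elsewhere. We claim that $S_1S_2$ is in the closure of the linear space
$$\{\ell_1(fU_{\sigma_*}):f\in C_c^\infty(0,1)\}.$$

Let $G$ be orthogonal to this space, and put $\Theta=J_1GJ_1^*$. By Step 1 above, which holds for every $G\in L^2(P_0)$, the kernel $\Theta$ is analytic on $(0,1)^2$. Computing (13) as a diagonal integral gives $\int f(s)\sigma_*(s)\Theta(s,\gamma_*(s))\,ds=0$ for all $f$. So $\Theta(s,\gamma_*(s))=0$ for all $s$.

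Suppose that $\Theta\not\equiv0$. Near $(1/3,1/3)$ we can then write $\Theta(s,t)=(t-s)^n\Theta_1(s,t)$, with $\Theta_1$ analytic and $\Theta_1(s,s)\not\equiv0$. Just to the right of $1/3$ we have $\Theta_1(s,\gamma_*(s))=0$, whence $\Theta_1(s,s)=O(\beta(s))$. This is impossible, as $\beta$ vanishes to infinite order at $1/3$.

So $\Theta=0$, and $G$ is orthogonal to $\ell_1(\Pi)=S_1S_2$. This proves the claim. Now apply Lemma 3 with $P=P_0$, $\rho(t)=N^{-1/2}hf(t)$ and $g=\ell_1(fU_{\sigma_*})$, and let $g\to S_1S_2$.

*Upper bound in (a) and (b).* Let $\bar q$ be the sample mean of $q=(S_1^2+S_2^2)/2$, and take $T=T_0(2-\bar q)$. Then
$$T-c=(T_0-c\bar q)-(T_0-c)(\bar q-1).$$
The last term has $L^2$ norm $O(1/N)$, uniformly over $\mathcal M$. The first term is an average of independent copies of the centered variable $S_1S_2-cq$. If $\tilde c$ is the correlation of the closes given the day's profile, Gaussian fourth moments give
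$$E(S_1S_2-cq)^2=(1-c^2)^2+(2+c^2)\operatorname{Var}\tilde c.\tag{17}$$
In (b), $\operatorname{Var}\tilde c=0$. In (a), $\int\sigma=1-\frac12\int(\sigma-1)^2$ lies in $[1/2,1]$, so $\operatorname{Var}\tilde c\le\rho^2/16\le c^2/4$. In both cases (17) is at most $1$.

*Lower bound in (c).* For small $x\ne0$, put $\zeta=(\Lambda_{\rho I+x\Pi}-\Lambda_{\rho I})/x$. Then $E_0\zeta=0$ and $E_0[S_1S_2\zeta]=1$. By (16), with the convention $0/0=0$,
$$E_0[\zeta^2/\Lambda_{\rho I}]\to1/V(\rho)\qquad(x\to0).$$
By Corollary 1 with $N=1$, we can approximate $\zeta$ in $L^2(P_0)$ by finite sums $\psi=\sum_jx_j\Lambda_{\rho_jU_{\sigma_j}}$. Subtracting a multiple of $\Lambda_0=1$, we may suppose that $\sum_jx_j=0$.

Fix $0<\eta<\delta$. Let $\pi$ put mass $1-\eta$ on the flat model with correlation $\rho$, put mass $\eta/2$ on the flat model with correlation $0$, and spread the remainder evenly over the pairs $(\rho_j,\sigma_j)$. The resulting law $P$ has density
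$$\bar\Lambda\ge(1-\eta)\Lambda_{\rho I}+\eta/2$$
with respect to $P_0$.

For large $N$, the measure $\pi+N^{-1/2}h\sum_jx_j\delta_{(\rho_j,\sigma_j)}$ is an admissible mixing law. It gives density $1+N^{-1/2}hg$ with respect to $P$, where $g=\psi/\bar\Lambda$. Moreover $E_P[S_1S_2g]=E_0[S_1S_2\psi]$, and
$$\|g\|_{L^2(P)}\le\Big(\frac{E_0[\zeta^2/\Lambda_{\rho I}]}{1-\eta}\Big)^{1/2}+\Big(\frac2\eta\Big)^{1/2}\|\psi-\zeta\|_{L^2(P_0)}.$$
Apply Lemma 3, and let $\psi\to\zeta$, then $x\to0$, then $\eta\to0$.

*Upper bound in (c).* Use $T_\rho$, which is unbiased. Put $a=\rho/(1+\rho^2)$. On a day whose closes have correlation $\tilde c$, the summand of $T_\rho$ has mean $\tilde c$ and variance
$$(1+4a^2)(1+\tilde c^2)-8a\tilde c\le8.$$
Its mean squared distance from $\rho$ is thus at most $12$, and equals $V(\rho)$ when $\tilde c=\rho$. Hence its overall variance is at most $V(\rho)+12\delta$. □

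**5. Comparison with constant volatility.** The bounds of Section 2 do not depend on $\varepsilon$. We now check that they fail when only the flat profile is allowed.

Let $b=2\log2-1$ and $Z=(H+L-S)/\sqrt{1-2b}$, which has mean $0$ and variance $1$. The statistic of Rogers and Zhou (2008) is $\hat\rho=(S_1S_2+Z_1Z_2)/2$. Put $a_k=\|J_kZ\|^2$. These numbers sum to $1$, and vanish for even $k$ because $Z$ is an odd function of the path. By (3),
$$E_\rho[Z_1Z_2]=\sum_ka_k\rho^k.$$
Gaussian integration by parts gives $E[HB(f)]=E\int_0^\tau f$, where $\tau$ is the time of the high, and similarly for the low. Both times have the arcsine law, so
$$a_1=\frac1{1-2b}\int_0^1\Big(1-\frac4\pi\arcsin\sqrt t\Big)^2dt=\frac{1-8/\pi^2}{3-4\log2}\simeq0.8330.$$

Let $h_k$ be the orthonormal Hermite polynomials, so that $E_\rho[h_k(S_1)h_k(S_2)]=\rho^k$. Define
$$T^*=S_1S_2+\frac12\Big[Z_1Z_2-\sum_ka_kh_k(S_1)h_k(S_2)\Big].$$
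The series converges in $L^2(P_0)$, so Lemma 1 allows us to take expectations term by term. Thus $E_\rho T^*=\rho$ for every $\rho\in(-1,1)$.

The time reversal $B(t)\mapsto B(1)-B(1-t)$ preserves $S$ and changes the sign of $Z$, so $E[Z\mid S]=0$. Therefore
$$\operatorname{Var}_0T^*=1-a_1+\frac14\Big(1+\sum_ka_k^2\Big)\le1-a_1+\frac{1+a_1^2+(1-a_1)^2}4<0.6.$$
Averaging $T^*$ over days gives variance below $0.6/N$, against $1/N$ in Theorem 1.

For the minimax risk, we can use the corrected estimator of Rogers and Zhou. This is $\varphi^{-1}(\bar r)$, where $\varphi(\rho)=E_\rho\hat\rho$ and $\bar r$ is the sample mean of $\hat\rho$, which we truncate to $[-1,1]$. Since $\varphi'\ge(1+a_1)/2$,
$$NE_\rho\big(\varphi^{-1}(\bar r)-\rho\big)^2\le\frac{4\operatorname{Var}_\rho\hat\rho}{(1+a_1)^2}\longrightarrow\frac2{(1+a_1)^2}\simeq0.595\qquad(\rho\to0).$$
So in the flat model with $|\rho|<\delta$ and $\delta$ small, we have $NR_N<0.6$ for every $N$, against the limit $1$ in Theorem 2(a).

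**6. Conclusions.** We have found how far range-based estimation of correlation can go when the two assets need not keep exactly the same time. For driftless prices with known daily variances, the least variance that an estimator unbiased under all profiles can have in the flat model is the one attainable from opening and closing prices. The same is true of the limiting minimax risks in Theorem 2. The gain in estimating a single volatility is untouched by these perturbations, so in this respect the two problems are quite different. Rogers and Zhou ended their paper by doubting, on the evidence of simulations with jumps, that the advantage of their estimator was dependable. Our results give a precise form of that doubt which covers all estimators and needs no jumps.

The results have limits. Theorem 2 is asymptotic and gives no rate; when $\varepsilon$ is small, a slightly biased range-based estimator may well be preferable at practical sample sizes. When the daily variances are unknown, highs and lows remain useful for estimating them. Finally, Theorem 2(c) allows a small fraction of days with other correlations. We have not determined the local minimax risk at a nonzero correlation which is known to be the same every day.
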